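\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\D}{\underline{\Delta}_2}
\newcommand{\Cop}{C_{\mathrm{op}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{The Arithmetic Complexity of the Secrecy Capacity Formula for Fast-Fading Gaussian Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Grigorescu, Schaefer, and Poor studied the secrecy capacity formula for fast-fading Gaussian wiretap channels, that is, the difference of the ergodic capacities of the two links. Their main theorem says that, with continuous $L^1$-computable fading densities, this formula realizes any prescribed positive difference of two $\Sigma_1$ numbers outside $\Sigma_1\cup\Pi_1$, up to a computable summand. This paper gives a short proof. Each density is an explicit mixture of dilated triangles with weights $2^{-n}$, and the only error estimate is the tail of a geometric series. The proof covers every difference of two $\Sigma_1$ numbers, and one pair of densities serves all positive computable signal and noise powers. A separate appendix shows that the theorem has to be read as a statement about the formula: for such densities and powers, the secrecy capacity defined by codes lies in $\Sigma_1$ whenever it is finite.
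\end{abstract}

\section{Introduction}

The wiretap channel of Wyner \cite{wyner} describes a sender, Alice, who wants to reach a receiver, Bob, without informing an eavesdropper, Eve. Csisz\'ar and K\"orner \cite{ck} determined the best possible rate for discrete memoryless channels. For fast-fading Gaussian channels whose sender knows only the fading statistics, this rate was studied in \cite{lin2016,lin2017}. Under suitable ordering assumptions on the two fading laws, it equals Bob's ergodic capacity minus Eve's. We call this difference the \emph{secrecy capacity formula} and denote it by $C_S$.

An explicit formula need not have a computable value, even when all of its parameters are computable. This happens for Gaussian channels with colored noise \cite{colored} and for fast-fading channels without an eavesdropper \cite{fading}. The hierarchy of Zheng and Weihrauch \cite{zw} measures how far such a value is from being computable. Its classes $\Sigma_1$ and $\Pi_1$ contain the numbers that an algorithm can approach from below and from above, respectively. The differences of $\Sigma_1$ numbers form a class $\D$ that is strictly larger than $\Sigma_1\cup\Pi_1$ \cite{awz}.

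Boche, Grigorescu, Schaefer, and Poor \cite[Theorem~2]{bgsp} fix computable noise powers and a positive $x\in\D\setminus(\Sigma_1\cup\Pi_1)$. They construct continuous $L^1$-computable fading densities for which $C_S-x$ is computable at every computable power $P>0$. Theirs is the closest earlier work and the only proof known to us. It mixes translates of a trapezoid. The weights involve an auxiliary sequence of integrals and a normalizing constant, whose computability must be established, and the translations are found by inverting a further integral. This suggests the following question.

{\bf Question 1:} \emph{Can the densities be written down directly, with no normalization and no inversion?}

We show that they can. From \cite{bgsp} we keep two ideas: each increment of a monotone sequence is assigned to one component of a mixture, and the logarithm is split into a main term and a bounded remainder. The change is to fix the weights at $2^{-n}$ and to dilate the components. Dilation by $s$ adds exactly $\log s^2$ to the mean of $\log\alpha^2$, so the required scale is explicit. Offsetting a probability $2^{-n}$ by a payoff proportional to $2^n$ is the classical device of the St.~Petersburg game. Table~\ref{table:1} compares the two constructions.

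\begin{table}[t]
\centering
\caption{Encoding a $\Sigma_1$ number with increments $d_n$ in a fading density.}\label{table:1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|l|l||}
\hline
 & Construction of \cite{bgsp} & This paper\\
\hline
Weights & $d_n$ divided by an auxiliary integral & $2^{-n}$\\
Normalization & A series shown to be computable & None\\
Components & Translates given by an inverse function & Dilates by $2^{2^{n-1}d_n}$\\
Rate of convergence & Growth estimate for the auxiliary integrals & Geometric series\\
Computable summand & Separate lemma on improper integrals & Geometric series\\
\hline
\end{tabular}
\end{table}

In \cite{bgsp}, the formula is identified with the supremum of the achievable secrecy rates without any ordering assumption, and all proofs then work with the formula. This leads to a second question.

{\bf Question 2:} \emph{Does the theorem also hold for the secrecy capacity defined by codes?}

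It does not. The appendix shows that, for $L^1$-computable densities and positive computable powers, that quantity is either infinite or in $\Sigma_1$. We therefore prove the theorem in full for the formula, which is what the proof in \cite{bgsp} treats, and we refute its operational reading. The proof of the theorem does not use the appendix.

\section{Channel Model}\label{sec:model}

At time $i$, Alice sends $X_i\in\C$, and Bob and Eve receive
\begin{equation*}
Y_i=A_{1,i}X_i+N_{1,i},\qquad Z_i=A_{2,i}X_i+N_{2,i}.
\end{equation*}
The real fading coefficient $A_{j,i}$ has probability density function (pdf) $f_j$. The noise $N_{j,i}$ is circularly symmetric Gaussian with power $\sigma_j^2>0$. All fading and noise variables are independent of each other and of Alice's message and input. Logarithms are to base $2$.

\begin{defn}
For a pdf $f$ and $\rho>0$, let
\begin{equation*}
L(f,\rho)=\int_{-\infty}^{\infty}\log(1+\rho\alpha^2)f(\alpha)\,d\alpha.
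\end{equation*}
The \emph{secrecy capacity formula} at power $P>0$ is
\begin{equation}\label{eq:CS}
C_S(P,f_1,f_2,\sigma_1^2,\sigma_2^2)=L(f_1,P/\sigma_1^2)-L(f_2,P/\sigma_2^2),
\end{equation}
provided that both terms are finite.
\end{defn}

This is the expression for $C_S$ in \cite[Theorem~1]{bgsp}. Codes appear only in the appendix and are defined there.

\section{Computability Framework}\label{sec:framework}

This section recalls the standard notions that we need; see \cite{per,zw}.

\subsection{Computable Numbers and Sequences}

A real number is \emph{computable} if an algorithm, given $N$, returns a rational within $2^{-N}$ of it. The computable numbers form a field $\R_c$. A sequence $\{r_n\}$ is \emph{computable} if a single algorithm does this for $r_n$, given $n$ and $N$. Arithmetic operations, exponentials, and logarithms preserve computable sequences wherever they are defined.

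\subsection{Computable Functions}

A function is \emph{computable continuous} if it maps computable sequences to computable sequences and has a computable modulus of uniform continuity. A sequence of functions is computable if this holds uniformly in the index. We use two elementary facts from \cite[Chapter~0]{per}.
\begin{itemize}
\item[(F1)] If a computable sequence of numbers converges with error at most $K2^{-N}$ at index $N$, for a constant $K$, then its limit is computable. The same holds for computable continuous functions in the supremum norm.
\item[(F2)] The integrals of a computable sequence of continuous functions over a compact interval with rational endpoints form a computable sequence.
\end{itemize}

\begin{defn}\label{def:L1}
A function $f$ is \emph{$L^1$-computable} if there are compactly supported, continuous, piecewise linear functions $p_N$, whose finite lists of vertices are computable uniformly in $N$, such that $\|f-p_N\|_1\leq 2^{-N}$.
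\end{defn}

\subsection{Arithmetical Hierarchy}

\begin{defn}
The set $\Sigma_1$ consists of the finite limits of nondecreasing computable sequences of rationals. Further, $\Pi_1=\{-a: a\in\Sigma_1\}$ and $\D=\{a-b: a,b\in\Sigma_1\}$.
\end{defn}

\begin{rem}\label{rem:shift}
A finite supremum of a computable sequence of reals lies in $\Sigma_1$, as one sees by taking running maxima of rational lower approximations. In particular, $\R_c\subset\Sigma_1$. Since $\Sigma_1$ is closed under addition, adding or subtracting a computable number does not change membership in $\Sigma_1$, $\Pi_1$, or $\D$.
\end{rem}

\section{Computability of the Wiretap Fading Capacity Formula}\label{sec:main}

We now answer Question~1. The following statement contains \cite[Theorem~2]{bgsp}, with $C_S$ given by \eqref{eq:CS}.

\begin{thm}\label{thm:main}
Let $x\in\D$. There are computable continuous, $L^1$-computable pdfs $f_1,f_2$ such that, for all positive $P,\sigma_1^2,\sigma_2^2\in\R_c$, both terms in \eqref{eq:CS} are finite and
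\begin{equation*}
C_S(P,f_1,f_2,\sigma_1^2,\sigma_2^2)=x+u
\end{equation*}
with $u=u(P,\sigma_1^2,\sigma_2^2)\in\R_c$. This value lies in $\D$. If $x\notin\Sigma_1\cup\Pi_1$, then it lies in neither $\Sigma_1$ nor $\Pi_1$.
\end{thm}

\begin{proof}
Write $x=a-b$, where $a$ and $b$ are the limits of nondecreasing computable rational sequences $\{a_n\}_{n\geq1}$ and $\{b_n\}_{n\geq1}$. After adding the same integer to both sequences, we may assume that $a_1,b_1\geq0$. Put $a_0=b_0=0$.

Let $g(t)=\max\{0,1-|t-2|\}$ be the triangular pdf on $[1,3]$, and define
\begin{equation}\label{eq:f}
s_n=2^{\,2^{n-1}(a_n-a_{n-1})}\geq1,\qquad
f_1(\alpha)=\sum_{n=1}^\infty 2^{-n}\,\frac{1}{s_n}\,g\Big(\frac{\alpha}{s_n}\Big).
\end{equation}
The functions $s_n^{-1}g(\cdot/s_n)$ are triangular pdfs of height at most $1$, with vertices computable from $n$. Hence $f_1$ is a pdf, and the $N$-th partial sum is within $2^{-N}$ of $f_1$ both uniformly and in $L^1$. By (F1) and Definition~\ref{def:L1}, $f_1$ is computable continuous and $L^1$-computable.

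Let $\rho>0$ be computable. We integrate term by term, which is allowed because all terms are nonnegative, and substitute $\alpha=s_nt$. Since $2^{-n}\log s_n^2=a_n-a_{n-1}$, we obtain
\begin{align*}
L(f_1,\rho)&=\sum_{n=1}^\infty2^{-n}\int_1^3\log(1+\rho s_n^2t^2)\,g(t)\,dt\\
&=\underbrace{\sum_{n=1}^\infty(a_n-a_{n-1})}_{=\,a}
\;+\;\sum_{n=1}^\infty2^{-n}\underbrace{\int_1^3\log(s_n^{-2}+\rho t^2)\,g(t)\,dt}_{=:\,r_n}.
\end{align*}
The sequence $\{r_n\}$ is computable by (F2). It is bounded, because $s_n\geq1$ gives $\log\rho\leq r_n\leq\log(1+9\rho)$. So $L(f_1,\rho)-a=\sum_n2^{-n}r_n$ is a computable number by (F1).

Define $f_2$ by \eqref{eq:f} with $b_n$ in place of $a_n$. Then
\begin{equation*}
u=C_S-x=\big[L(f_1,P/\sigma_1^2)-a\big]-\big[L(f_2,P/\sigma_2^2)-b\big]\in\R_c.
\end{equation*}
The last two assertions follow from Remark~\ref{rem:shift}.
\end{proof}

\begin{rem}
The densities are $1$-Lipschitz and vanish on $[-1,1]$. If even densities are wanted, as in the construction of \cite{bgsp}, replace $f_j(\alpha)$ by $\frac12f_j(|\alpha|)$. This leaves $L(f_j,\rho)$ unchanged.
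\end{rem}

\begin{rem}
Numbers $x\in\D\setminus(\Sigma_1\cup\Pi_1)$ exist \cite{awz}. For the corresponding densities and any positive computable powers, no computable sequence of lower bounds on $C_S$ converges to $C_S$, and neither does any computable sequence of upper bounds. In particular, $C_S\notin\R_c$.
\end{rem}

For completeness, we add the matching upper bound on the complexity. Both the statement and the truncation argument come from \cite[Theorem~3]{bgsp}.

\begin{thm}\label{thm:upper}
Let $f_1,f_2$ be $L^1$-computable pdfs, and let $P,\sigma_1^2,\sigma_2^2\in\R_c$ be positive. If both terms in \eqref{eq:CS} are finite, then $C_S(P,f_1,f_2,\sigma_1^2,\sigma_2^2)\in\D$.
\end{thm}

\begin{proof}
Put $\rho=P/\sigma_j^2$. Replacing $f_j$ by its approximant $p_N$ changes $\int_{-n}^n\log(1+\rho\alpha^2)f_j(\alpha)\,d\alpha$ by at most $2^{-N}\log(1+\rho n^2)$. These integrals therefore form a computable sequence. Their supremum is $L(f_j,\rho)$, which lies in $\Sigma_1$ by Remark~\ref{rem:shift}.
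\end{proof}

\section{Conclusions}

The mixture \eqref{eq:f} realizes any nonnegative $\Sigma_1$ number as an ergodic capacity $L(f,\rho)$, up to a computable summand, at every computable $\rho>0$. Using it once for Bob and once for Eve proves the main theorem of \cite{bgsp} for the formula \eqref{eq:CS}. Thus, for $L^1$-computable densities with finite ergodic capacities and for positive computable powers, the values of the formula are exactly the elements of $\D$, up to computable summands. By the appendix, those values that lie outside $\Sigma_1$ differ from the secrecy capacity defined by codes.

\appendix[The Secrecy Capacity Defined by Codes]

This appendix answers Question~2. It is not needed for Theorems~\ref{thm:main} and~\ref{thm:upper}.

In a block of length $n$, Bob observes $B=(Y^n,A_1^n)$ and Eve observes $E=(Z^n,A_2^n)$. The argument below also applies if either observation omits the fading coefficients, or if inputs and noises are real. A code consists of a stochastic encoder, which maps a uniform message $M\in\sM$ to a word $X^n$ with $\|X^n\|^2\leq nP$, and a decoder, which estimates $M$ from $B$. A rate $R$ is \emph{achievable} if there are codes of lengths $n=1,2,\dots$ with $\liminf\frac1n\log|\sM|\geq R$ whose error probability and leakage $I(M;E)$ tend to zero. Let $\Cop$ be the supremum of the achievable rates.

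We use the direct part of the wiretap coding theorem in the following form; see \cite[Theorem~3.4 and Lemma~3.1]{hes} and also \cite{bl}. \emph{For a memoryless wiretap channel $V\to(B,E)$ with finite input alphabet and arbitrary output alphabets, and for any input law, every nonnegative rate below $I(V;B)-I(V;E)$ is achievable with vanishing error probability and vanishing leakage.}

Enumerating lower bounds that come from finite blocks is a familiar way to place a capacity in $\Sigma_1$. See \cite[Lemma~3]{wydaeghe} for Gaussian networks without secrecy constraints.

\begin{prop}\label{prop:op}
Let $f_1,f_2$ be $L^1$-computable pdfs, and let $P,\sigma_1^2,\sigma_2^2\in\R_c$ be positive. If $\Cop$ is finite, then $\Cop\in\Sigma_1$.
\end{prop}

\begin{proof}
A \emph{test} consists of a length $n$ and a finitely supported law of $(V,X^n)$ on $\N\times\C^n$. Its probabilities are rational, and its words $w$ have rational real and imaginary parts and satisfy $\|w\|^2<nP$. Its \emph{value} is
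\begin{equation}\label{eq:T}
T=\tfrac1n\big[I(V;B)-I(V;E)\big].
\end{equation}
By Remark~\ref{rem:shift}, it suffices to show that the values of all tests form a computable sequence with supremum $\Cop$.

\emph{Continuity.} We first recall a standard coupling bound. Suppose that $V,V'$ take values in the same set of size $k$ and that the laws of $(V,B)$ and $(V',B')$ have total variation distance $\delta$. Couple the pairs so that the indicator $J$ of their disagreement has mean $\delta$. With $h$ the binary entropy,
\begin{align*}
H(V|B)&\leq h(\delta)+\delta\log k+(1-\delta)H(V'|B',J=0)\\
&\leq h(\delta)+\delta\log k+H(V'|B').
\end{align*}
The same holds with the pairs exchanged, and with $B,B'$ omitted. Hence
\begin{equation}\label{eq:cont}
|I(V;B)-I(V';B')|\leq2h(\delta)+2\delta\log k.
\end{equation}

\emph{The values are computable.} The tests can be enumerated, because a strict inequality between computable numbers can be confirmed in finite time. Given $X^n=w$, the observation of receiver $j$ has density
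\begin{equation}\label{eq:W}
\prod_{i=1}^n f_j(\alpha_i)\,\gamma_j(y_i-\alpha_iw_i),
\end{equation}
where $\gamma_j$ is the noise density. For rational $w$, we can compute a rational step density within any prescribed $L^1$ distance of \eqref{eq:W}. To do so, replace $f_j$ by the positive part of an approximant from Definition~\ref{def:L1}, cut off the Gaussian tails, approximate on a fine grid, and normalize. If the fading is not observed, integrate out the $\alpha_i$, which does not increase the error. For step densities, mutual information is a finite sum. By \eqref{eq:cont}, $T$ is therefore computable uniformly in the test.

\emph{Every value is at most $\Cop$.} This is clear if $T\leq0$. Otherwise, apply the coding theorem to the channel $V\to(B,E)$ of the test, with Alice drawing $X^n$ given $V$ independently in each block. Every concatenation of the words meets the power constraint. Lengths not divisible by $n$ are handled by appending zeros.

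\emph{The supremum is at least $\Cop$.} Take a code whose error probability and leakage are at most $\epsilon$, and put $V=M$. By Fano's inequality, the right side of \eqref{eq:T} is at least
\begin{equation}\label{eq:fano}
(1-\epsilon)\frac{\log|\sM|}{n}-\frac{1+\epsilon}{n}.
\end{equation}
Multiply $X^n$ by $1-1/m$ and round each real coordinate toward zero to a multiple of $1/m$. The result takes finitely many rational values of squared norm below $nP$, and it tends to $X^n$ as $m\to\infty$. By Scheff\'e's lemma, \eqref{eq:W} depends continuously on $w$ in $L^1$. By bounded convergence, the new laws of $(V,B)$ and $(V,E)$ therefore tend to the original ones in total variation. The finitely many probabilities can then be approximated by rationals. Thus \eqref{eq:cont} shows that the supremum of the values of tests is at least \eqref{eq:fano}. Letting $\epsilon\to0$ and $n\to\infty$ along codes for any achievable rate completes the proof.
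\end{proof}

\begin{rem}
Under the hypotheses on the densities and powers in Proposition~\ref{prop:op}, the equation $\Cop=x+u$ with $x\notin\Sigma_1$ and $u\in\R_c$ is impossible. So for $x\notin\Sigma_1$, any densities that satisfy Theorem~\ref{thm:main} have $C_S\neq\Cop$ at all positive computable powers. The identity $C_S=\Cop$ quoted in \cite[Theorem~1]{bgsp} consequently needs an additional hypothesis on the fading laws.
\end{rem}

\begin{thebibliography}{99}

\bibitem{wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\bibitem{lin2016}
P.-H. Lin and E.~Jorswieck, ``On the fast fading Gaussian wiretap channel with statistical channel state information at the transmitter,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~11, no.~1, pp.~46--58, 2016.

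\bibitem{lin2017}
P.-H. Lin, E.~A. Jorswieck, R.~F. Schaefer, M.~Mittelbach, and C.~R. Janda, ``On stochastic orders and fast fading multiuser channels with statistical CSIT,'' arXiv:1712.03692.

\bibitem{colored}
H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor, ``Algorithmic computability of the capacity of Gaussian channels with colored noise,'' in \emph{Proc. IEEE Global Commun. Conf.}, 2023, pp.~4375--4380.

\bibitem{fading}
H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor, ``Algorithmic characterization of the outage capacity of Gaussian fading channels,'' in \emph{Proc. IEEE Int. Conf. Commun.}, as cited in \cite{bgsp}.

\bibitem{zw}
X.~Zheng and K.~Weihrauch, ``The arithmetical hierarchy of real numbers,'' \emph{Math. Log. Quart.}, vol.~47, no.~1, pp.~51--65, 2001.

\bibitem{awz}
K.~Ambos-Spies, K.~Weihrauch, and X.~Zheng, ``Weakly computable real numbers,'' \emph{J. Complexity}, vol.~16, no.~4, pp.~676--690, 2000.

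\bibitem{bgsp}
H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor, ``Characterization of the arithmetic complexity of the secrecy capacity of fast-fading Gaussian channels,'' arXiv preprint, Jan. 2025.

\bibitem{per}
M.~B. Pour-El and J.~I. Richards, \emph{Computability in Analysis and Physics}. Cambridge University Press, 2017.

\bibitem{hes}
T.~S. Han, H.~Endo, and M.~Sasaki, ``Reliability and secrecy functions of the wiretap channel under cost constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014. Numbering as in arXiv:1307.0608.

\bibitem{bl}
M.~R. Bloch and J.~N. Laneman, ``Strong secrecy from channel resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013, arXiv:1105.5419.

\bibitem{wydaeghe}
R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\end{thebibliography}
\end{document}
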